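\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\longthmtitle}[1]{\mbox{}\textbf{\textit{(#1).}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator*{\argmin}{argmin}

\title{Buffered-Asynchronous Distributed Algorithm for Optimal Power Flow with Optimal Dependence on Line Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed solvers for optimal power flow (OPF) communicate over links of very different quality. The scheduled-asynchronous algorithm of Chang, Cort\'es and Mart\'inez converges on a convex relaxation of OPF when neighboring buses take turns, so the slowest link sets the pace of the whole network. This paper embeds that algorithm in a family, with the same local subproblems, in which buses need not take turns. We prove explicit error bounds for every pattern of activations, delays and packet drops. For one member of the family, the error of the last iterate after $n$ time slots is of order $1/n$ times a weighted sum of the line delays, and the buses need no information about those delays. A lower bound shows that, on every graph and for all delays, our dimension-free estimate of the optimality residual is asymptotically within a factor of two of the best that a linear-span method can guarantee. Methods that take turns can be worse by a factor proportional to the number of lines. We also prove convergence of the iterates, which includes the original convergence theorem as a special case.
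\end{abstract}

\section{Introduction}

Operating a power grid economically requires solving optimal power flow (OPF) problems again and again as loads and generation change. When the buses share this computation, much of the running time goes into communication. A few links may be far slower than the rest, packets get lost, and delays are rarely known in advance. A convergence theorem for this setting should therefore say how accurate the current iterate is after a given amount of time, and how much each slow link costs. This paper answers both questions for a convexified OPF problem.

\textit{Literature review:} The semidefinite relaxation of OPF is often exact~\cite{LL} and can be distributed with the alternating direction method of multipliers (ADMM)~\cite{DZG}. Chang, Cort\'es and Mart\'inez~\cite{CCM} let the two ends of each line alternate in an order fixed by an acyclic orientation. Their main result~\cite[Theorem IV.3]{CCM} is asymptotic convergence to a primal-dual solution, which is assumed unique. They conjecture a rate $O(1/n)$ and study packet drops by simulation.

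For closely related sequential schemes, the known rates include $O(1/n)$ for averaged iterates~\cite{WO} and $o(1/\sqrt n)$ for the last iterate~\cite{BCN}. Even with two blocks, the last iterate of ADMM admits no uniform bound of order better than $1/\sqrt n$~\cite{DY,CSYZZ}. Halpern's anchoring~\cite{Hal} gives a last-iterate rate $O(1/n)$~\cite{Lie,Kim}, and has been combined with Peaceman--Rachford splitting in centralized~\cite{ZYS} and distributed~\cite{FSYZ} form. The distributed method is synchronous, so each iteration lasts as long as the largest delay. The accelerated asynchronous fixed-point scheme of~\cite{NT} also has a complexity bound proportional to the largest delay. Other asynchronous splitting methods assume random activations and losses~\cite{BCST}, or use a global coordination step~\cite{CE}. The decentralized methods of~\cite{WLMJ} need no delay information, but their limits are in general not optimal. Rates that depend on the individual link delays are known for smooth, strongly convex costs~\cite{EHM} and for stochastic gradient methods~\cite{TR}.

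Our design borrows several ideas. Exchanging wave variables to make a delayed link passive goes back to teleoperation~\cite{AS}, and was used for continuous-time optimization with constant delays in~\cite{HCIL}. Transmitting cumulative quantities is a known remedy for varying delays~\cite{NS} and packet drops~\cite{HVD}. Logical clocks are due to Lamport~\cite{Lam}, and our lower bound uses a chain construction in the manner of~\cite{ASh}.

\textit{Statement of contributions:} We introduce the buffered-asynchronous algorithm, which has a plain mode and an anchored mode. For one choice of parameters, the plain mode generates exactly the iterates of~\cite{CCM}. Our first contribution, Theorem~\ref{thm:main}, extends the convergence theorem of~\cite{CCM} to this family, without requiring a schedule or a unique solution, and adds explicit error bounds valid in every execution. The key fact is that Halpern's anchoring, suitably written, is a passive operation at each bus, whatever the spacing of its updates. It can therefore be combined with passive links. Our second contribution is the resulting last-iterate rate in elapsed time. If line $e$ has delay at most $D_e$, the error after $n$ slots is $O(\sum_e\kappa_eD_e/n)$, with weights $\kappa_e$ that do not depend on the delays. The corresponding synchronous guarantee is $O(\max_eD_e\sum_e\kappa_e/n)$. The delays may be unknown and time-varying, and the costs need be neither smooth nor strongly convex. To the best of our knowledge, no earlier method has such a guarantee. Our third contribution is a matching lower bound.

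\textit{Organization:} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} states the problem and the communication model. Section~\ref{sec:algo} contains the algorithm and the main theorem. Section~\ref{sec:clock} converts the theorem into rates in elapsed time and proves their optimality. Section~\ref{sec:concl} concludes, and two lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

We collect here the conventions and elementary facts used later.

\subsection{Notation and Graph Theory}
The network is a connected undirected graph $(\N,\E)$ with $N\ge2$ buses, and $\N_i$ is the set of neighbors of bus $i$, excluding $i$. Each line $e=\{i,k\}$ carries two \emph{channels}, namely $(i,k)$ from $i$ to $k$ and $(k,i)$ from $k$ to $i$. A quantity attached to a line is also attached to its channels. Given weights $\rho_e>0$ and a family of vectors $u=(u_h)$ indexed by some of the channels, we write $\|u\|_\rho^2=\sum_h\rho_h\|u_h\|^2$. The subfamily entering bus $i$ is $u^i=(u_{ki})_{k\in\N_i}$.

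A set of channels is \emph{acyclic} if it contains no directed cycle, where two opposite channels count as a cycle. In that case the buses can be ordered so that each channel of the set goes from an earlier bus to a later one.

\subsection{Nonexpansive Maps and Averages}
A map is \emph{nonexpansive} if it is $1$-Lipschitz. The fixed-point set $\Fix R$ of a nonexpansive map $R$ of a Euclidean space is closed and convex~\cite[Ch.~4]{BC}. The next two identities hold for every vector $a$ and follow by expanding squares. If $z$ is the mean of $q_1,\dots,q_m$, then
\begin{equation}\label{eq:mean}
\sum_j\|q_j-a\|^2=m\|z-a\|^2+\sum_j\|q_j-z\|^2 .
\end{equation}
If $t\ge0$, $w>0$, $t^+=t+w$ and $t^+u^+=tu+wz$, then
\begin{equation}\label{eq:running}
w\|z-a\|^2=t^+\|u^+-a\|^2-t\|u-a\|^2+\frac{tt^+}{w}\|u^+-u\|^2 .
\end{equation}

\section{Problem Formulation}\label{sec:problem}

We study the problem
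\begin{equation}\tag{P}\label{eq:P}
\min_{W_i\in\W_i,\ i\in\N}\ f(W):=\sum_{i\in\N}f_i(W_i)
\quad\text{s.t.}\quad A_{ik}W_i=A_{ki}W_k,\quad \forall\{i,k\}\in\E .
\end{equation}
Here $\W_i$ is a nonempty compact convex subset of a Euclidean space, $f_i$ is a real-valued function on that space, and $A_{ik}$, $A_{ki}$ are linear maps into $\real^{d_e}$, where $e=\{i,k\}$.

The distributed OPF relaxation (P2) of~\cite{CCM} has this form with $d_e=4$. There, $W_i$ is a Hermitian matrix that represents the products of the voltages at bus $i$ and its neighbors, and $f_i$ is the generation cost. The set $\W_i$ imposes $W_i\succeq0$ and the local limits on powers and voltages. The map $A_{ik}$ returns real coordinates of the $2\times2$ principal submatrix indexed by $i$ and $k$.

Each end of a line keeps its own multiplier. A pair $(W,p)$, with $p=(p_{ik})$ indexed by the channels, is \emph{locally optimal} if
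\begin{equation}\label{eq:locopt}
W_i\in\argmin_{Y\in\W_i}\ f_i(Y)+\sum_{k\in\N_i}\langle p_{ik},A_{ik}Y\rangle,\qquad\forall i\in\N .
\end{equation}
The primal and dual residuals on $e=\{i,k\}$, with the ends listed in some fixed order, are
\[
r_e=A_{ik}W_i-A_{ki}W_k,\qquad g_e=p_{ik}+p_{ki}.
\]
A \emph{primal-dual solution} is a locally optimal pair whose residuals all vanish. These are the Karush--Kuhn--Tucker (KKT) conditions of~\eqref{eq:P}. A primal-dual solution exists under the Slater condition assumed in~\cite{CCM}.

Time is divided into slots $n=1,2,\dots$, and an arbitrary set of buses is active in each slot. A message may be lost, duplicated, or delivered at the start of any later slot, in any order. An execution is \emph{fair} if every bus is active infinitely often and every channel delivers messages sent in arbitrarily late slots. This corresponds to total asynchrony in the sense of~\cite{BT}.

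\section{The Buffered-Asynchronous Algorithm}\label{sec:algo}

We motivate and state the algorithm, and then prove the main theorem.

\subsection{Rationale for Algorithm Design}

Fix penalties $\rho_e>0$. After completing squares, the subproblem that bus $i$ solves in~\cite{CCM} takes the form
\begin{equation}\label{eq:sub}
W_i\in\argmin_{Y\in\W_i}\ f_i(Y)+\sum_{k\in\N_i}\frac{\rho_{ik}}2\|A_{ik}Y-u_{ki}\|^2
\end{equation}
for a suitable input $u^i$. Given any minimizer, put
\begin{equation}\label{eq:xpv}
x_{ik}=A_{ik}W_i,\qquad p_{ik}=\rho_{ik}(x_{ik}-u_{ki}),\qquad v_{ik}=2x_{ik}-u_{ki}.
\end{equation}
By Lemma~\ref{lem:local}, the output $R_i(u^i):=(v_{ik})_{k\in\N_i}$ does not depend on the minimizer. The maps $R_i$ together define a map $R:u\mapsto v$ on families indexed by all channels. It is nonexpansive for $\|\cdot\|_\rho$, and its fixed points correspond to primal-dual solutions.

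Think of the squared distance to a fixed point as energy. A bus never emits more energy than it receives. Reusing an old message, on the other hand, duplicates energy, and taking turns is one way to prevent this. We prevent it by bookkeeping. An update that advances the local clock by $w$ consumes $w$ units from each incoming channel and produces $w$ units on each outgoing one. If a channel runs short, the bus makes up the deficit with copies of a fixed \emph{anchor} $c_e\in\real^{d_e}$, for example the flat voltage profile. The added units stay in circulation, so a line is charged only for its largest deficit.

Bus $i$ stores an integer clock $t_i$. For each neighbor $k$, it stores the cumulative input $U_{ki}$, the cumulative output $V_{ik}$, and the number $\Lambda_{ki}$ of anchors added so far, which we call the \emph{lag}. It also stores the message $(\tau_{ki},\bar V_{ki})$ from $k$ with the largest stamp $\tau_{ki}$ received so far. Each channel $h$ has a \emph{cap} $L_h\in\{0,1,2,\dots,\infty\}$ and a \emph{reserve} $\mu_h\in\{0,1\}$. All buses run Algorithm~\ref{alg} in the same mode. The \emph{estimate} $\widehat W_i$ of bus $i$ is its last iterate in the anchored mode. In the plain mode, it is the average of its iterates, weighted by the increments $w$.

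\begin{algorithm}[ht]
\caption{Buffered-Asynchronous Algorithm, executed by bus $i$ whenever it is active}\label{alg}
\begin{algorithmic}[1]
\Statex All stored quantities are initially zero.
\State Choose any integer $\theta>t_i$. Set $t^+=\min\{\theta,\ \min_{k\in\N_i}(\tau_{ki}+L_{ki})\}$ and $w=t^+-t_i$.
\If{$w>0$}
\For{$k\in\N_i$}
\State $\Lambda_{ki}\gets\max\{\Lambda_{ki},\ t^+-\tau_{ki}+\mu_{ki}\}$
\State $z_{ki}\gets(\Lambda_{ki}c_{ki}+\bar V_{ki}-U_{ki})/(\Lambda_{ki}+\tau_{ki}-t_i)$
\State $U_{ki}\gets U_{ki}+wz_{ki}$
\EndFor
\State Set $u^i=z^i$ (plain mode) or $u^i=U^i/t^+$ (anchored mode).
\State Solve~\eqref{eq:sub} and evaluate~\eqref{eq:xpv}.
\State For $k\in\N_i$, set $V_{ik}\gets V_{ik}+wv_{ik}$ (plain mode) or $V_{ik}\gets t^+v_{ik}$ (anchored mode).
\State $t_i\gets t^+$
\EndIf
\State Send $(t_i,V_{ik})$ to each $k\in\N_i$.
\end{algorithmic}
\end{algorithm}

The inequality $t_i\le\tau_{ki}+L_{ki}$ is preserved, so $w\ge0$ and $\Lambda_h\le L_h+\mu_h$. An activation with $w>0$ is an \emph{update}, and the denominator in line~5 is then at least $w+\mu_{ki}\ge1$. With infinite caps, no bus ever waits. Updates in the same slot do not use each other's results, so we analyze them one after another.

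\begin{assumption}\longthmtitle{Admissible parameters}\label{ass}
The channels with $L_h=0$ form an acyclic set. In the plain mode, so do the channels with $\mu_h=0$. In the anchored mode, all $\mu_h=0$.
\end{assumption}

This assumption can be met without any orientation, by taking positive caps and, in the plain mode, unit reserves.

\begin{remark}\longthmtitle{Channels as queues}\label{rem:queue}
For the analysis, attach to each channel a queue of vectors, initially empty. An update of bus $i$ acts as follows.
\begin{enumerate}
\item[(a)] At the front of each incoming queue $(k,i)$, it inserts as many copies of $c_{ki}$ as $\Lambda_{ki}$ has grown.
\item[(b)] It replaces each of the first $\Lambda_{ki}+\tau_{ki}-t_i$ entries of that queue by their mean.
\item[(c)] It removes the first $w$ entries of that queue.
\item[(d)] To each outgoing queue $(i,k)$, it appends $w$ copies of $y_{ik}$, the change in $V_{ik}$ divided by $w$.
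\end{enumerate}
Between updates,
\begin{equation}\label{eq:queue}
\text{queue $(k,i)$ has length }\Lambda_{ki}+t_k-t_i\text{ and sum }\Lambda_{ki}c_{ki}+V_{ki}-U_{ki}.
\end{equation}
This follows by induction. Since $\tau_{ki}$ never decreases, the last $t_k-\tau_{ki}$ entries have never been averaged, and so they sum to $V_{ki}-\bar V_{ki}$. The mean in (b) is therefore $z_{ki}$, and (a)--(d) preserve~\eqref{eq:queue}.
\end{remark}

\begin{proposition}\longthmtitle{The scheduled-asynchronous algorithm is a special case}\label{prop:special}
Fix an acyclic orientation and an initial point $W^0$. For each line $e$ with tail $i$ and head $k$, let
\[
L_{ik}=0,\quad\mu_{ik}=1,\qquad L_{ki}=1,\quad\mu_{ki}=0,\qquad c_e=x_{ki}^0:=A_{ki}W_k^0 .
\]
Then Assumption~\ref{ass} holds for the plain mode, and with $\theta=t_i+1$ this mode generates the iterates of~\cite[Algorithm 1]{CCM}.
\end{proposition}
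\begin{proof}
The two sets in Assumption~\ref{ass} are the orientation and its reverse. Let superscripts count updates. The caps give $t_k\le\tau_{ik}\le t_i\le\tau_{ki}+1\le t_k+1$. Hence the tail makes its $(m+1)$-th update with $\tau_{ki}=m$, the head makes its own with $\tau_{ik}=m+1$, and both lags equal one. Set $u_{ik}^0=v_{ki}^0=c_e$. By Remark~\ref{rem:queue},
\[
u_{ki}^{m+1}=v_{ki}^m,\qquad u_{ik}^{m+1}=\tfrac12(u_{ik}^m+v_{ik}^{m+1}).
\]
Define $p_e^m=\rho_e(u_{ik}^m-x_{ki}^m)$, so that $p_e^0=0$ and $p_e^m=-p_{ki}^m$ for $m\ge1$. Then~\eqref{eq:xpv} gives
\[
u_{ki}^{m+1}=x_{ki}^m-\frac{p_e^m}{\rho_e},\qquad
u_{ik}^{m+1}=x_{ik}^{m+1}+\frac{p_e^m}{\rho_e},\qquad
p_e^{m+1}=p_e^m+\rho_e(x_{ik}^{m+1}-x_{ki}^{m+1}).
\]
Up to the sign convention for the constraint, these are the tail, head and multiplier steps of~\cite{CCM}.
\end{proof}

The anchored mode also has a familiar special case. With infinite caps, all buses active, unit delays and $\theta=n$, it is Halpern's iteration $u^n=\frac1nc+(1-\frac1n)R(u^{n-1})$.

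\subsection{Convergence Analysis}

At the end of a given slot, let $T=\min_it_i$, and let $\Lambda_e=\max\{\Lambda_{ik},\Lambda_{ki}\}$ for $e=\{i,k\}$. Let $X_e$ be the largest value of $\|A_{ik}Y-c_e\|$ over $Y\in\W_i$ and over both choices of the end $i$. For a primal-dual solution $(W^\star,p^\star)$, write $x_e^\star=A_{ik}W_i^\star$, $p_e^\star=p_{ik}^\star$ and $Z_e=X_e+\|p_e^\star\|/\rho_e$. Define
\[
K_0=\sum_{e\in\E}\Lambda_e\Big(\rho_e\|x_e^\star-c_e\|^2+\frac{\|p_e^\star\|^2}{\rho_e}\Big),
\qquad K=\sum_{e\in\E}\Lambda_e\rho_eZ_e^2 .
\]
Note that $K_0\le K$. Also, $T\ge1$ implies $\Lambda_e\ge1$, because the end of $e$ that updated first held the stamp zero.

\begin{theorem}\longthmtitle{Error bounds and convergence of Algorithm~\ref{alg}}\label{thm:main}
Suppose that
\begin{enumerate}
\item each $f_i$ is convex,
\item \eqref{eq:P} has a primal-dual solution $(W^\star,p^\star)$,
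\item the parameters satisfy Assumption~\ref{ass}.
\end{enumerate}
Then the following statements hold for all penalties and anchors, all choices of $\theta$, and every execution.
\begin{enumerate}
\item[(i)] At the end of every slot with $T\ge1$, the estimate $\widehat W$ and its residuals satisfy
\begin{equation}\label{eq:rate}
|f(\widehat W)-f(W^\star)|\le\frac{4K}{T},\qquad
\Big(\sum_{e\in\E}\frac{\rho_e\|r_e\|^2}{\Lambda_e}\Big)^{1/2}\le\frac{3\sqrt K}{T}.
\end{equation}
\item[(ii)] In the anchored mode, whenever all clocks equal $T\ge1$, the last iterate $(W,p)$ is locally optimal and
\begin{equation}\label{eq:kkt}
\Big(\sum_{e\in\E}\frac{\rho_e\|r_e\|^2+\rho_e^{-1}\|g_e\|^2}{\Lambda_e}\Big)^{1/2}\le\frac{2\sqrt{K_0}}{T}.
\end{equation}
\item[(iii)] Suppose that the execution is fair and that the lags are bounded, which is automatic if the caps are finite. Then, in both modes, $T\to\infty$, all $x_{ik}$ and $p_{ik}$ converge, and every cluster point of the last iterate $(W,p)$ is a primal-dual solution. If that solution is unique, $(W,p)$ converges to it.
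\end{enumerate}
\end{theorem}

\begin{proof}
For $a\in\Fix R$, consider the stored and the injected energy,
\[
\Phi_a=\sum_h\rho_h\sum_{q\in\text{queue }h}\|q-a_h\|^2,\qquad
B_a=\sum_h\rho_h\Lambda_h\|c_h-a_h\|^2 .
\]
Unless stated otherwise, $a$ is the fixed point $a_{ik}=x_e^\star+p_{ik}^\star/\rho_e$ from Lemma~\ref{lem:local}. Since $p_{ki}^\star=-p_{ik}^\star$, the parallelogram law gives $B_a\le2K_0$. Define
\begin{equation}\label{eq:beta}
\beta_i(Y)=f_i(Y)-f_i(W_i^\star)+\sum_{k\in\N_i}\langle p_{ik}^\star,A_{ik}(Y-W_i^\star)\rangle ,
\end{equation}
which is nonnegative on $\W_i$ by~\eqref{eq:locopt}. Lemma~\ref{lem:energy} states that
\begin{equation}\label{eq:energy}
\Phi_a+4\sum_it_i\beta_i(\widehat W_i)+\Delta\le B_a ,
\end{equation}
where $\Delta$ is the $\rho$-weighted sum of the squares of all changes made to entries by steps (b) so far.

\emph{Bounds at an arbitrary instant.}
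Put $\hat x_{ik}=A_{ik}\widehat W_i$. In both modes, \eqref{eq:xpv} gives $U_{ki}+V_{ik}=2t_i\hat x_{ik}$. Take $e=\{i,k\}$ with $t_i\ge t_k$. By~\eqref{eq:queue},
\[
\sum_{q\in\text{queue }(i,k)}(q-c_e)-\sum_{q\in\text{queue }(k,i)}(q-c_e)
=2t_k(\hat x_{ik}-\hat x_{ki})+2(t_i-t_k)(\hat x_{ik}-c_e).
\]
The two queues hold at most $2\Lambda_e$ entries together. Their lengths are nonnegative, so $t_i-t_k\le\Lambda_e$. Moreover, $\|a_h-c_e\|\le Z_e$ on both channels. Let $\Phi_{a,e}$ be the part of $\Phi_a$ due to these two queues. The Cauchy--Schwarz inequality gives
\[
2T\|r_e\|\le\sqrt{2\Lambda_e\Phi_{a,e}/\rho_e}+2\Lambda_eZ_e+2\Lambda_eX_e .
\]
Hence $T\sqrt{\rho_e/\Lambda_e}\,\|r_e\|\le\sqrt{\Phi_{a,e}/2}+2\sqrt{\Lambda_e\rho_e}\,Z_e$. Taking the Euclidean norm over $e$ and using $\Phi_a\le2K$ proves the second bound in~\eqref{eq:rate}. For the first, write
\[
f(\widehat W)-f(W^\star)=\sum_i\beta_i(\widehat W_i)-\sum_e\langle p_e^\star,r_e\rangle .
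\]
The first sum lies in $[0,K/(2T)]$ by~\eqref{eq:energy}. By Cauchy--Schwarz, the second has modulus at most $\sqrt K\cdot3\sqrt K/T$. This proves (i).

\emph{The KKT residual.}
Local optimality is part of Lemma~\ref{lem:local}. If all clocks equal $T$, then queue $h$ has $\Lambda_h$ entries, and~\eqref{eq:queue} reads $T(v_h-u_h)=\sum_{q\in\text{queue }h}(q-c_h)$. Writing $e(h)$ for the line of $h$, we obtain
\[
T^2\sum_h\frac{\rho_h\|v_h-u_h\|^2}{\Lambda_{e(h)}}
\le\sum_h\rho_h\sum_{q\in\text{queue }h}\|q-c_h\|^2
\le\big(\sqrt{\Phi_a}+\sqrt{B_a}\big)^2\le8K_0 .
\]
By~\eqref{eq:xpv}, the values of $v_h-u_h$ on the two channels of $e$ are $\pm r_e+g_e/\rho_e$. The parallelogram law gives~\eqref{eq:kkt}.

\emph{Divergence of the clocks.}
From here on we assume the hypotheses of (iii). Suppose that the least limit $\bar t$ of the clocks is finite. Order the buses compatibly with the channels of zero cap, and let $i$ be the first bus whose clock tends to $\bar t$. Consider $k\in\N_i$. If $t_k$ eventually exceeds $\bar t$, then so does $\tau_{ki}$, by fairness. Otherwise $k$ comes after $i$, so $L_{ki}\ge1$, and eventually $\tau_{ki}=\bar t$. Thus eventually $\tau_{ki}+L_{ki}>\bar t$ for all $k\in\N_i$, and a later activation raises $t_i$ above $\bar t$. This contradiction shows that $T\to\infty$.

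\emph{Asymptotic behavior of the channels.}
The lags are bounded nondecreasing integers, so they are eventually constant. Let $\Lambda_h$ now denote the final values, and put $M=2\max_h\Lambda_h$. Queue lengths, increments $w$, and differences between neighboring clocks are all at most $M$. By~\eqref{eq:energy}, the entries are bounded and $\Delta$ is bounded, so the changes made in (b) tend to zero.

Let $y_h(s)$ be the $s$-th entry appended to queue $h$, and $z_h(s)$ the $s$-th entry removed from it, each with its value at that moment. Put $V_h(s)=\sum_{j\le s}y_h(j)$ and $U_h(s)=\sum_{j\le s}z_h(j)$. We claim that
\begin{equation}\label{eq:eta}
\eta_h(s):=U_h(s+\Lambda_h)-V_h(s)-\Lambda_hc_h\longrightarrow0 .
\end{equation}
Let $s$ be large, and consider the moment when the $s$-th entry is appended. That entry and all those ahead of it, including the ones already removed, number $s+\Lambda_h$. They sum to $V_h(s)+\Lambda_hc_h$, because (b) preserves sums. At most $M$ steps (b) occur on this channel before the entry is removed, since each is followed by a removal. Each step changes at most $M$ entries by $o(1)$. Once the entry is removed, the sum is $U_h(s+\Lambda_h)$. This proves~\eqref{eq:eta}.

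\emph{Convergence in the plain mode.}
Here $y(s)=R(z(s))$, and taking differences in~\eqref{eq:eta} gives
\begin{equation}\label{eq:shift}
z_h(s+\Lambda_h)-y_h(s)\to0 .
\end{equation}
We show that $z_h(s+1)-z_h(s)\to0$ for every $h$. If $\mu_h=1$, step (b) covers at least $w+1$ entries. When an entry is removed, the next one therefore has the same value, and it changes by $o(1)$ before its own removal. For the remaining channels, order the buses compatibly with the channels of zero reserve, and induct on the receiving bus. If $\mu_{ki}=0$, then $k$ precedes $i$, so the increments of $z^k(s)$ tend to zero. Those of $y_{ki}(s)$ do too, since $R_k$ is nonexpansive, and so do those of $z_{ki}(s)$, by~\eqref{eq:shift}.

It now follows from~\eqref{eq:shift} that $R(z(s))-z(s)\to0$. Choose $s_j\to\infty$ with $z(s_j)\to\bar a$, so that $\bar a\in\Fix R$. At the end of the first slot with $T\ge s_j$, all clocks lie in $[s_j,s_j+NM]$. Each entry then in queue $h$ is within $o(1)$ of some $z_h(s)$ with $s_j\le s\le s_j+(N+1)M$. Hence $\Phi_{\bar a}\to0$ along these slots. By Lemma~\ref{lem:energy}, $\Phi_{\bar a}$ is eventually nonincreasing, so it tends to zero. The inputs are means of queue entries, and thus $u^i\to\bar a^i$ for every $i$.

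\emph{Convergence in the anchored mode.}
Put $u(s)=U(s)/s$ and $v(s)=V(s)/s$. These are running averages of bounded sequences, so they are bounded and have increments $O(1/s)$. By~\eqref{eq:eta}, $V(s)-U(s)$ is bounded. Let $s_0\le s\le s_1$, where $s_0<s_1\le s_0+M$ are consecutive positive values of the clock of bus $i$. The cumulative inputs and outputs of this bus are affine in $s$ on $[s_0,s_1]$. With $\lambda=s_1(s-s_0)/(s(s_1-s_0))\in[0,1]$, we therefore have
\begin{align*}
u^i(s)&=(1-\lambda)u^i(s_0)+\lambda u^i(s_1),\\
(v_{ik}(s))_{k\in\N_i}&=(1-\lambda)R_i(u^i(s_0))+\lambda R_i(u^i(s_1)).
\end{align*}
This has two consequences. First, $v(s)=R(u(s))+O(1/s)$, and hence
\begin{equation}\label{eq:asreg}
R(u(s))-u(s)=O(1/s).
\end{equation}
Second, for any $\bar a\in\Fix R$, convexity and nonexpansiveness give
\begin{align*}
\sum_{k\in\N_i}\rho_{ik}\|v_{ik}(s)-\bar a_{ik}\|^2
&\le(1-\lambda)\|u^i(s_0)-\bar a^i\|_\rho^2+\lambda\|u^i(s_1)-\bar a^i\|_\rho^2\\
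&=\|u^i(s)-\bar a^i\|_\rho^2+\lambda(1-\lambda)\|u^i(s_1)-u^i(s_0)\|_\rho^2 .
\end{align*}
Summing over $i$ yields $\|v(s)-\bar a\|_\rho^2\le\|u(s)-\bar a\|_\rho^2+O(1/s^2)$. Expanding the left side around $u(s)$ and multiplying by $s$, we get
\begin{equation}\label{eq:inner}
\sum_h\rho_h\langle u_h(s)-\bar a_h,V_h(s)-U_h(s)\rangle\le O(1/s).
\end{equation}

By~\eqref{eq:asreg}, the convex hull of the cluster points of $u(s)$ is a compact subset of $\Fix R$. As is customary for Halpern's iteration~\cite{Wit}, we compare with a point nearest to the anchor. Let $\bar a$ minimize $\sum_h\rho_h\Lambda_h\|\bar a_h-c_h\|^2$ over this hull. The first-order condition, applied to the cluster points, gives
\begin{equation}\label{eq:proj}
\limsup_{s\to\infty}\sum_h\rho_h\Lambda_h\langle u_h(s)-\bar a_h,c_h-\bar a_h\rangle\le0 .
\end{equation}
Now set
\[
\Psi(s)=\sum_h\rho_h\sum_{j=s}^{s+\Lambda_h-1}\|U_h(j)-j\bar a_h\|^2 .
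\]
In $\Psi(s+1)-\Psi(s)$, only the terms with $j=s+\Lambda_h$ and $j=s$ remain. By~\eqref{eq:eta},
\[
\Psi(s+1)-\Psi(s)=2s\sum_h\rho_h\big\langle u_h(s)-\bar a_h,\ V_h(s)-U_h(s)+\Lambda_h(c_h-\bar a_h)+\eta_h(s)\big\rangle+O(1).
\]
By~\eqref{eq:eta}, \eqref{eq:inner} and~\eqref{eq:proj}, the right side is at most $o(s)$. So $\Psi(s)=o(s^2)$, which gives $u_h(s)\to\bar a_h$ whenever $\Lambda_h\ge1$. If $\Lambda_{ki}=0$, then line~4 shows that $k$ made its first update before $i$ did. Induction on the order of first updates, using~\eqref{eq:asreg} and $R(\bar a)=\bar a$, extends the convergence to these channels. Again $u^i\to\bar a^i$ for every $i$.

\emph{Identification of the limit.}
In both modes the inputs tend to a fixed point $\bar a$. By continuity of $R$ and~\eqref{eq:xpv}, all $x_{ik}$ and $p_{ik}$ converge. The objective in~\eqref{eq:sub} is jointly continuous in $Y$ and the input, so each cluster point of $W_i$ solves~\eqref{eq:sub} with input $\bar a^i$. Lemma~\ref{lem:local} and compactness of the sets $\W_i$ complete the proof.
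\end{proof}

\begin{remark}\longthmtitle{Relation to the original theorem}
By Proposition~\ref{prop:special}, part (iii) contains~\cite[Theorem IV.3]{CCM}. Part (i) gives that algorithm a rate $O(1/n)$ in the number of iterations, for averaged iterates and on every graph. This consequence is in line with~\cite{WO}, and we do not regard it as new. Our last-iterate bounds concern the anchored mode. Some modification is needed for bounds of this kind, since on two buses the algorithm of~\cite{CCM} is ADMM. Indeed, for every square $n\ge256$, there is a two-block consensus problem with initial distance one to the solution on which the $n$-th ADMM iterate has KKT residual at least $1/(4\sqrt{2n})$~\cite[Theorem 1]{CSYZZ}.
\end{remark}

\section{Clock Design}\label{sec:clock}

The bounds of Theorem~\ref{thm:main} are good when the clocks grow quickly and the lags stay small. We give three local rules for choosing $\theta$, and then show that the first is optimal up to a constant factor.

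\subsection{Relationship Between Lags and Delays}

Let $D_e\ge1$ be an integer. We say that line $e$ has \emph{delay at most $D_e$ up to slot $n$} if, whenever one of its ends is active in a slot $m$ with $D_e<m\le n$, it has received a message sent by the other end in slot $m-D_e$ or later. This notion accounts for latency, lost packets and slow neighbors together.

\begin{proposition}\longthmtitle{Rates in elapsed time}\label{prop:clock}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] \emph{Timers.} Use the anchored mode with infinite caps, and let $\theta$ be the slot number. If each line $e$ has delay at most $D_e$ up to slot $n$, then $\Lambda_e\le D_e$. If, in addition, every bus is active in some slot of $[n/2,n]$, the last iterate at slot $n$ satisfies
\begin{equation}\label{eq:time}
|f(W)-f(W^\star)|+\sum_e\rho_eZ_e\|r_e\|\le\frac{14}{n}\sum_eD_e\rho_eZ_e^2 .
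\end{equation}
If every bus is active in slot $n$, then also
\begin{equation}\label{eq:timekkt}
\sum_e\frac{\rho_e\|r_e\|^2+\rho_e^{-1}\|g_e\|^2}{D_e}
\le\frac4{n^2}\sum_eD_e\Big(\rho_e\|x_e^\star-c_e\|^2+\frac{\|p_e^\star\|^2}{\rho_e}\Big).
\end{equation}
\item[(b)] \emph{Logical clocks.} Use infinite caps and $\theta=1+\max\{t_i,\max_k\tau_{ki}\}$. Suppose that all delays are always at most $D$, and that each bus is active in every window of $D$ slots. Then all lags are at most $2ND$, and $T\ge\lfloor n/D\rfloor$ after $n$ slots.
\item[(c)] \emph{Finite caps.} Give both channels of each line $e$ a finite cap $L_e\ge1$, and let $\theta=t_i+1$. Call slot $m$ \emph{good} if every bus is active in it and has received, on each incident line with $L_e<m$, a message sent in slot $m-L_e$ or later. Then $\Lambda_e\le L_e+1$, and $T$ is at least the number of good slots so far.
\end{enumerate}
\end{proposition}
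\begin{proof}
(a) The stamp of a message is the slot in which it was sent, so $t^+-\tau_{ki}\le D_e$ at every update. In~\eqref{eq:time} we have $T\ge n/2$. By~\eqref{eq:rate} and Cauchy--Schwarz, $\sum_e\rho_eZ_e\|r_e\|\le3K/T$, so the left side is at most $7K/T$. In~\eqref{eq:timekkt} all clocks equal $n$, and~\eqref{eq:kkt} applies.

(b) Write $t_i(n)$ for the clock after slot $n$, with value zero for $n\le0$. Let $H(n)=\max_it_i(n)$, which grows by at most one per slot. For neighbors $i$ and $k$, the hypotheses give $t_i(n)\ge t_k(n-2D)$. Following a path, we get $t_i(n)\ge H(n-2(N-1)D)\ge H(n)-2(N-1)D$. At an update in slot $m$, we then have $t^+\le H(m)$ and $\tau_{ki}\ge t_k(m-D)\ge H(m)-(2N-1)D$. This bounds the lags. Every activation advances the clock, which gives the bound on $T$.

(c) The bound on the lags was noted after Algorithm~\ref{alg}. Let $G(m)$ count the good slots up to $m$, with $G(m)=0$ for $m\le0$. We prove $t_i(m)\ge G(m)$ by induction on $m$. Only good slots need checking, and in those
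\[
t^+\ge\min\big\{G(m-1)+1,\ \min_e\big(G(m-L_e)+L_e\big)\big\}\ge G(m).\qedhere
\]
\end{proof}

Rules (a) and (b) never wait and use no information about the delays. In (a), the $D_e$ may grow with $n$, and the error in~\eqref{eq:time} tends to zero as long as they are $o(n)$. The timers must run at a common rate, but need not show the same time. If the timer of bus $i$ is ahead by $o_i\ge0$, the same proof gives $\Lambda_{ki}\le D_e+o_i$, and~\eqref{eq:rate} applies. Rule (b) needs no timers. Rule (c) can make a bus idle, and in return it converges in every fair execution.

\subsection{Optimality of the Dependence on the Delays}

In a \emph{span method}, each bus may solve~\eqref{eq:sub} any finite number of times per slot, with any positive penalties. Let $S_{ik}$ be the span of the vectors $x_{ik}$ that bus $i$ has computed and of the vectors it has received from $k$. We require that each input $u_{ki}$ and each vector sent to $k$ lie in $S_{ik}$. We also require that the reported point $\widehat W_i\in\W_i$ satisfy $A_{ik}\widehat W_i\in S_{ik}$. The coefficients in these linear combinations are unrestricted. Algorithm~\ref{alg} with $c=0$ is a span method.

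\begin{theorem}\longthmtitle{Lower bound for span methods}\label{thm:lower}
Fix the graph, integers $n\ge1$ and $D_e\ge1$, and numbers $X_e>0$. There is an instance of~\eqref{eq:P} with zero costs and the following properties.
\begin{enumerate}
\item $\|A_{ik}Y\|\le X_e$ for all $Y\in\W_i$ and $e=\{i,k\}$, and there is a primal-dual solution with $\|x_e^\star\|=X_e$ and $p^\star=0$.
\item If each message on line $e$ takes $D_e$ slots, then the point reported in slot $n$ by any span method satisfies
\[
\|r_e\|\ge\frac{D_eX_e}{n+2D_e},\qquad\forall e\in\E .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $e=\{i,k\}$, let $d=d_e=\lceil n/D_e\rceil+1$ and $\sigma=X_e/\sqrt d$. Define
\begin{align*}
C_{ik}&=\{\zeta\in[-\sigma,\sigma]^d:\ \zeta_l=\zeta_{l+1}\text{ for odd }l<d\},\\
C_{ki}&=\{\xi\in[-\sigma,\sigma]^d:\ \xi_1=\sigma,\ \xi_l=\xi_{l+1}\text{ for even }l<d\}.
\end{align*}
Let $\W_i=\prod_{k\in\N_i}C_{ik}$, and let $A_{ik}$ select a factor. The two sets of a line meet only at $(\sigma,\dots,\sigma)$, which gives the first property.

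Subproblem~\eqref{eq:sub} projects each input onto the corresponding set. Let $E_j$ be the span of the first $j$ coordinate vectors, with $E_0=\{0\}$. The projections act separately on each block of tied coordinates. Hence the projection onto $C_{ik}$ maps $E_j$ into itself for even $j$, and the projection onto $C_{ki}$ does so for odd $j$.

We claim that $S_{ik},S_{ki}\subset E_j$ up to slot $jD_e$, for $0\le j<d$. This is clear for $j=0$. If it holds for $j$, then everything received on $e$ up to slot $(j+1)D_e$ lies in $E_j$. The projection at each end preserves either $E_j$ or $E_{j+1}$, so the claim holds for $j+1$.

Since $n\le(d-1)D_e$, the reported vectors $\zeta\in C_{ik}$ and $\xi\in C_{ki}$ have last coordinate zero. Their alternating sums are therefore $\sum_l(-1)^{l-1}\zeta_l=0$ and $\sum_l(-1)^{l-1}\xi_l=\sigma$. Thus $\|r_e\|\ge\sigma/\sqrt d=X_e/d$, and $d\le n/D_e+2$.
\end{proof}

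Let $D_{\max}=\max_eD_e$ and $Q=\sum_eD_e\rho_eX_e^2$. On this instance, every span method has
\[
\Big(\sum_e\frac{\rho_e\|r_e\|^2}{D_e}\Big)^{1/2}\ge\frac{\sqrt Q}{n+2D_{\max}},
\]
while~\eqref{eq:timekkt} with $c=0$ bounds the full KKT residual by $2\sqrt Q/n$. The ratio of the two bounds tends to two as $n\to\infty$. Since $Z_e=X_e$ here, the theorem also shows that~\eqref{eq:time} is optimal up to an absolute constant once $n\ge D_{\max}$. As is usual for such constructions, $d_e$ grows with $n$. The optimality thus concerns dimension-free guarantees for~\eqref{eq:P}, and it leaves room for methods that exploit $d_e=4$ in OPF.

\begin{remark}\longthmtitle{The price of taking turns}
Consider a span method in which the $(j+1)$-th solve of a bus must wait for the $j$-th result of each neighbor. This covers the scheduled-asynchronous algorithm and the synchronous Halpern iteration, started from zero. In $n$ slots, the ends of the slowest line solve at most $\lceil n/D_{\max}\rceil$ subproblems, so no bus solves more than $m=\lceil n/D_{\max}\rceil+N$. In the construction above, each solve raises the index $j$ by at most one. Taking $d_e=2m+1$ therefore forces $\|r_e\|\ge X_e/(2m+1)$ on every line.

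Now let $\rho_e=X_e=1$, give one line the delay $D\ge|\E|$ and all others the delay one, and let $n\ge ND$. Any such method has $\sum_e\|r_e\|\ge|\E|D/(6n)$. On the same instance, \eqref{eq:timekkt} and Cauchy--Schwarz give $\sum_e\|r_e\|\le2\sum_eD_e/n\le4D/n$ for the anchored mode. The gain is proportional to the number of lines.
\end{remark}

\section{Conclusions}\label{sec:concl}

The convergence theorem for the scheduled-asynchronous algorithm extends to a family of methods in which buses update at their own pace. One energy inequality gives error bounds for every execution and, under fairness and bounded lags, convergence of the iterates. With anchoring, the last iterate has error $O(1/n)$, and each line contributes in proportion to its own delay. This dependence is optimal for span methods and is achieved without knowledge of the delays. Open questions include the remaining factor of two, whether the same rate is attainable with neither timers nor delay information, and the numerical behavior of the method on benchmark networks.

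\begin{thebibliography}{99}
\bibitem{LL} J.~Lavaei and S.~H. Low, ``Zero duality gap in optimal power flow problem,'' \emph{IEEE Trans. Power Syst.}, vol.~27, 2012.
\bibitem{DZG} E.~Dall'Anese, H.~Zhu, and G.~B. Giannakis, ``Distributed optimal power flow for smart microgrids,'' \emph{IEEE Trans. Smart Grid}, vol.~4, 2013.
\bibitem{CCM} C.-Y. Chang, J.~Cort\'es, and S.~Mart\'inez, ``Scheduled-asynchronous distributed algorithm for optimal power flow,'' arXiv:1710.02852, 2017.
\bibitem{WO} E.~Wei and A.~Ozdaglar, ``Distributed alternating direction method of multipliers,'' in \emph{IEEE Conf. Decision and Control}, 2012.
\bibitem{BCN} K.~Bredies, E.~Chenchene, and E.~Naldi, ``Graph and distributed extensions of the Douglas--Rachford method,'' arXiv:2211.04782, 2022.
\bibitem{DY} D.~Davis and W.~Yin, ``Convergence rate analysis of several splitting schemes,'' arXiv:1406.4834, 2014.
\bibitem{CSYZZ} K.~Chen, D.~Sun, Y.~Yuan, G.~Zhang, and X.~Zhao, ``ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound,'' arXiv:2608.16610, 2026.
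\bibitem{Hal} B.~Halpern, ``Fixed points of nonexpanding maps,'' \emph{Bull. Amer. Math. Soc.}, vol.~73, 1967.
\bibitem{Lie} F.~Lieder, ``On the convergence rate of the Halpern-iteration,'' \emph{Optim. Lett.}, vol.~15, 2021.
\bibitem{Kim} D.~Kim, ``Accelerated proximal point method for maximally monotone operators,'' \emph{Math. Program.}, vol.~190, 2021.
\bibitem{ZYS} G.~Zhang, Y.~Yuan, and D.~Sun, ``An efficient HPR algorithm for the Wasserstein barycenter problem with $O(\mathrm{Dim}(P)/\varepsilon)$ computational complexity,'' arXiv:2211.14881, 2022.
\bibitem{FSYZ} Z.~Feng, D.~Sun, Y.~Yuan, and G.~Zhang, ``dHPR: A distributed Halpern Peaceman--Rachford method for non-smooth distributed optimization problems,'' arXiv:2511.10069, 2025.
\bibitem{NT} N.~Nguyen-Trung and Q.~Tran-Dinh, ``An accelerated fixed-point-based framework with stale-memory oracles for asynchronous algorithms,'' arXiv:2512.13547.
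\bibitem{BCST} N.~Bastianello, R.~Carli, L.~Schenato, and M.~Todescato, ``Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence,'' arXiv:1901.09252, 2019.
\bibitem{CE} P.~L. Combettes and J.~Eckstein, ``Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions,'' \emph{Math. Program.}, vol.~168, 2018.
\bibitem{WLMJ} X.~Wu, C.~Liu, S.~Magn\'usson, and M.~Johansson, ``Asynchronous distributed optimization with delay-free parameters,'' arXiv:2312.06508, 2023.
\bibitem{EHM} M.~Even, H.~Hendrikx, and L.~Massouli\'e, ``Asynchronous speedup in decentralized optimization,'' arXiv:2106.03585, 2021.
\bibitem{TR} A.~Tyurin and P.~Richt\'arik, ``On the optimal time complexities in decentralized stochastic asynchronous optimization,'' arXiv:2405.16218, 2024.
\bibitem{AS} R.~J. Anderson and M.~W. Spong, ``Bilateral control of teleoperators with time delay,'' \emph{IEEE Trans. Autom. Control}, vol.~34, 1989.
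\bibitem{HCIL} T.~Hatanaka, N.~Chopra, T.~Ishizaki, and N.~Li, ``Passivity-based distributed optimization with communication delays using PI consensus algorithm,'' arXiv:1609.04666, 2016.
\bibitem{NS} G.~Niemeyer and J.-J.~E. Slotine, ``Towards force-reflecting teleoperation over the Internet,'' in \emph{IEEE Int. Conf. Robotics and Automation}, 1998.
\bibitem{HVD} C.~N. Hadjicostis, N.~H. Vaidya, and A.~D. Dom\'inguez-Garc\'ia, ``Robust distributed average consensus via exchange of running sums,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.
\bibitem{Lam} L.~Lamport, ``Time, clocks, and the ordering of events in a distributed system,'' \emph{Commun. ACM}, vol.~21, 1978.
\bibitem{ASh} Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Advances in Neural Information Processing Systems}, 2015.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.
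\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.
\bibitem{Wit} R.~Wittmann, ``Approximation of fixed points of nonexpansive mappings,'' \emph{Arch. Math.}, vol.~58, 1992.
\end{thebibliography}

\appendices
\section{Auxiliary Results for the Proof of Theorem~\ref{thm:main}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

Both lemmas assume the hypotheses of Theorem~\ref{thm:main}. The first records standard properties of reflected proximal maps in our notation.

\begin{lemma}\label{lem:local}
\mbox{}
\begin{enumerate}
\item A point $W_i\in\W_i$ solves~\eqref{eq:sub} if and only if it satisfies~\eqref{eq:locopt} with $p_{ik}$ given by~\eqref{eq:xpv}.
\item The map $R_i$ is well defined and nonexpansive for $\|\cdot\|_\rho$.
\item If $u\in\Fix R$, any minimizers of~\eqref{eq:sub} yield a primal-dual solution through~\eqref{eq:xpv}. Conversely, $a_{ik}=x_e^\star+p_{ik}^\star/\rho_e$ defines a fixed point.
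\item For this $a$, any input $u^i$ and any minimizer $W_i$ of~\eqref{eq:sub},
\[
\gamma_i(u^i):=\|u^i-a^i\|_\rho^2-\|R_i(u^i)-R_i(a^i)\|_\rho^2\ge4\beta_i(W_i).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The convex objectives in~\eqref{eq:sub} and~\eqref{eq:locopt} have the same directional derivatives at $W_i$, which proves 1).

By~\eqref{eq:xpv}, $u_{ki}=x_{ik}-p_{ik}/\rho_{ik}$ and $v_{ik}=x_{ik}+p_{ik}/\rho_{ik}$. For a second input and minimizer, marked by primes, it follows that
\begin{equation}\label{eq:polar}
\sum_{k\in\N_i}\rho_{ik}\big(\|u_{ki}-u'_{ki}\|^2-\|v_{ik}-v'_{ik}\|^2\big)
=-4\sum_{k\in\N_i}\langle p_{ik}-p'_{ik},x_{ik}-x'_{ik}\rangle .
\end{equation}
By 1),
\begin{equation}\label{eq:subgrad}
f_i(W_i)-f_i(W_i')\le-\sum_{k\in\N_i}\langle p_{ik},x_{ik}-x'_{ik}\rangle .
\end{equation}
Adding the same inequality with the roles exchanged shows that~\eqref{eq:polar} is nonnegative. This proves 2), where uniqueness of the output is the case of equal inputs.

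On the two channels of $e$, the difference $v_h-u_h$ equals $\pm r_e+g_e/\rho_e$. Hence $v=u$ exactly when all residuals vanish. Also, $a_{ki}=x_e^\star-p_{ik}^\star/\rho_e$, so by 1) the point $W_i^\star$ solves~\eqref{eq:sub} with input $a^i$, and the output is $(a_{ik})_{k\in\N_i}$. This proves 3). Taking the primed quantities to be the starred ones in~\eqref{eq:polar} and~\eqref{eq:subgrad} proves 4).
\end{proof}

The second lemma is the passivity property on which the paper rests. For unit increments, its weights $tt^+/w$ reduce to those in Lieder's analysis of Halpern's iteration~\cite{Lie}.

\begin{lemma}\label{lem:energy}
Inequality~\eqref{eq:energy} holds after every update, where buses with $t_i=0$ contribute zero. In the plain mode, for every $\bar a\in\Fix R$, an update that leaves the lags unchanged does not increase $\Phi_{\bar a}$.
\end{lemma}
\begin{proof}
Consider an update of bus $i$ from clock $t$ to $t^+=t+w$. Step (a) increases $\Phi_a$ and $B_a$ by the same amount. By~\eqref{eq:mean}, step (b) leaves $\Phi_a+\Delta$ unchanged. With $y=(y_{ik})_{k\in\N_i}$, steps (c) and (d) change $\Phi_a$ by
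\[
J=w\|y-R_i(a^i)\|_\rho^2-w\|z^i-a^i\|_\rho^2 .
\]

In the plain mode, $y=R_i(z^i)$, so $J=-w\gamma_i(z^i)$. The same computation gives $J\le0$ for any fixed point, which proves the last claim. Let $\Gamma_i$ be the sum of $w\gamma_i(z^i)$ over the updates of bus $i$. Lemma~\ref{lem:local} and convexity of $\beta_i$ give $\Gamma_i\ge4t_i\beta_i(\widehat W_i)$.

In the anchored mode, let $u$ and $u^+$ be the old and new inputs of bus $i$, with $u$ arbitrary if $t=0$. Then
\[
t^+u^+=tu+wz^i,\qquad t^+R_i(u^+)=tR_i(u)+wy .
\]
Apply~\eqref{eq:running} to both relations and subtract. This gives
\[
J=-t^+\gamma_i(u^+)+t\gamma_i(u)+\frac{tt^+}{w}\Big(\|R_i(u^+)-R_i(u)\|_\rho^2-\|u^+-u\|_\rho^2\Big),
\]
and the last term is nonpositive. Let $\Gamma_i$ be $t_i$ times the value of $\gamma_i$ at the current input. Again $\Gamma_i\ge4t_i\beta_i(\widehat W_i)$, by Lemma~\ref{lem:local}.

In both modes, $J$ plus the change in $\Gamma_i$ is nonpositive. Hence $\Phi_a+\sum_i\Gamma_i+\Delta-B_a$ never increases. It is initially zero, and~\eqref{eq:energy} follows.
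\end{proof}

\end{document}
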